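# Explicit prices for data bundles from the increments of the Pitman estimator

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose that finitely many independent data sources, each with finite second moments, share an unknown real location parameter, and that a bundle of sources is valued at the reciprocal of its minimax mean square error. Madiman, Barron, Kagan and Yu proved that the sources can be priced so that the full bundle costs exactly its value and no bundle costs less than its value. We give a short, self-contained proof. When the full bundle has positive risk, the prices are written down explicitly and checked by one application of the Cauchy–Schwarz inequality. Neither the variance drop lemma nor linear programming duality is needed.**

## I. Introduction

A vendor who owns several data sets may sell them singly or in combination. If her customers want to estimate a parameter, a combination is worth more the more accurate an estimate it allows. This worth need not be additive, since two samples can be far more informative together than their separate accuracies suggest. A price list with one entry per data set, however, is additive. It is therefore not obvious that such a list can charge the right amount for the whole collection without undercharging for some part of it.

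Madiman, Barron, Kagan and Yu [1] showed that such a list exists for a location parameter and independent sources with finite second moments. Their proof averages the Pitman estimators of many bundles. It bounds the variance of the average by the variance drop lemma of [2], which rests on the ANOVA decomposition, and then optimizes the weights. Finally, it passes from the resulting family of inequalities to the existence of prices by linear programming duality.

Here we go to the prices directly. Reveal the sources one at a time, and follow the conditional expectation of the error of the full-data Pitman estimator. Each source is charged in proportion to the variance of the increment it contributes. A few lines verify that these prices work, and the inequalities of [1] follow by summation.

Section II sets up the model and states the theorems. Section III proves the two classical facts about the Pitman estimator that we use. Sections IV and V prove the theorems, and Section VI comments on the prices and on earlier work.

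## II. Main Results

Write $[N]=\{1,\dots,N\}$. Adding a scalar to a vector means adding it to every coordinate. The model of [1] is as follows.

1. The noise vectors $Z_1,\dots,Z_N$ are independent. Each $Z_i$ has a known distribution $F_i$ on $\mathbb R^{n_i}$ with finite second moments. Densities are not assumed, and the coordinates of a single $Z_i$ may be dependent.
2. Source $i$ produces $Z_i+\theta$, where $\theta\in\mathbb R$ is unknown.
3. The buyer of a bundle $\mathbf s\subset[N]$ sees $Z_{\mathbf s}+\theta$, where $Z_{\mathbf s}=(Z_i:i\in\mathbf s)$.

The value of the bundle $\mathbf s$ is $1/R(\mathbf s)$, where

$$R(\mathbf s)=\inf_{\delta}\ \sup_{\theta\in\mathbb R}\ E\big[(\delta(Z_{\mathbf s}+\theta)-\theta)^2\big]$$

and $\delta$ ranges over all real-valued Borel functions. The empty bundle has value $0$, and a bundle of zero risk has value $\infty$. Given prices $P_1,\dots,P_N\in[0,\infty]$, the bundle $\mathbf s$ costs $P_{\mathbf s}=\sum_{i\in\mathbf s}P_i$.

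To describe our prices, let $\bar z$ denote the average of all the scalar coordinates of a vector $z$. For nonempty $\mathbf s$, the *Pitman estimator* is

$$t_{\mathbf s}(z)=\bar z-\phi_{\mathbf s}(z-\bar z),$$

where $\phi_{\mathbf s}$ is a real-valued Borel function with $\phi_{\mathbf s}(Z_{\mathbf s}-\bar Z_{\mathbf s})=E[\bar Z_{\mathbf s}\mid Z_{\mathbf s}-\bar Z_{\mathbf s}]$. It is equivariant: $t_{\mathbf s}(z+a)=t_{\mathbf s}(z)+a$ for all $z$ and all real $a$. Hence its error is the same square-integrable random variable $T_{\mathbf s}=t_{\mathbf s}(Z_{\mathbf s})$ for every $\theta$. Put $T=T_{[N]}$ and

$$D_i=E[T\mid Z_1,\dots,Z_i]-E[T\mid Z_1,\dots,Z_{i-1}],\qquad i\in[N],$$

where the last term is $ET$ when $i=1$.

The first assertion below is the main theorem of [1]. The second makes it explicit.

**Theorem 1 (Price allocation).** *For independent sources with finite second moments, there are prices such that*

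$$P_{[N]}=\frac1{R([N])}\qquad\text{and}\qquad P_{\mathbf s}\ge\frac1{R(\mathbf s)}\quad\text{for all }\mathbf s\subset[N].\tag{1}$$

*If $R([N])>0$, one may take*

$$P_i=\frac{ED_i^2}{R([N])^2}.\tag{2}$$

A *fractional partition* on a collection $\mathcal C$ of subsets of $[N]$ is a family of weights $\beta(\mathbf s)\ge0$, $\mathbf s\in\mathcal C$, with $\sum_{\mathbf s\ni i}\beta(\mathbf s)=1$ for every $i\in[N]$. The next result is the principal step in [1]. Here it is a corollary.

**Theorem 2.** *For independent sources with finite second moments, and every fractional partition $\beta$,*

$$\frac1{R([N])}\ge\sum_{\mathbf s\in\mathcal C}\frac{\beta(\mathbf s)}{R(\mathbf s)},$$

*where terms with $\beta(\mathbf s)=0$ are omitted.*

## III. Preliminaries on the Pitman Estimator

Call a Borel function $f$ *invariant* if $f(z+a)=f(z)$ for all $z$ and all real $a$. Both parts of the following lemma are classical; see [3, Section 3.1] for (a) and Girshick and Savage [4] for (b). Part (b) is quoted without proof in [1], and a reader who also takes it for granted may go straight to Section IV. We prove it by the classical device of averaging the risk over a long interval.

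**Lemma 1.** *Let $\mathbf s$ be nonempty.*

*(a) If $f$ is invariant and $Ef(Z_{\mathbf s})^2<\infty$, then $E[T_{\mathbf s}f(Z_{\mathbf s})]=0$. In particular, $ET_{\mathbf s}=0$.*

*(b) $ET_{\mathbf s}^2=R(\mathbf s)$.*

*Proof.* We drop the subscript $\mathbf s$ throughout this proof.

(a) We have $f(Z)=f(Z-\bar Z)$, and $E[T\mid Z-\bar Z]=0$ by construction.

(b) The estimator $t$ has constant risk $ET^2$, so $R\le ET^2$. Conversely, let $\delta$ be any estimator and let $K,L>0$. Put $h=\delta-t$ and $g=\max\{-K,\min\{h,K\}\}$. The error of $\delta$ at $\theta$ is $T+h(Z+\theta)$. With $h$ and $g$ evaluated at $Z+\theta$,

$$(T+h)^2\ \ge\ T^2\,\mathbf 1\{|T|\le K\}+2Tg.\tag{3}$$

Indeed, if $|T|\le K$, then $g$ is at least as close to $-T$ as $h$ is, so $(T+h)^2\ge(T+g)^2\ge T^2+2Tg$. If $|T|>K$, we use that $g$ lies between $0$ and $h$, so $2Tg\le\max\{0,2Th\}\le(T+h)^2$.

For each $\theta$, the function $z\mapsto g(z-t(z)+\theta)$ is bounded and invariant. Thus $E[T\,g(Z-T+\theta)]=0$ by (a), and Fubini's theorem gives

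$$\left|\int_0^L E[T\,g(Z+\theta)]\,d\theta\right|
=\left|E\left[T\int_0^L\{g(Z+\theta)-g(Z-T+\theta)\}\,d\theta\right]\right|\le 2K\,ET^2.$$

The last step holds because shifting the interval of integration by $T$ changes the integral of a function bounded by $K$ by at most $2K|T|$. Taking expectations in (3) and averaging over $\theta\in[0,L]$ shows that the maximum risk of $\delta$ is at least

$$E\big[T^2\,\mathbf 1\{|T|\le K\}\big]-\frac{4K}{L}\,ET^2.$$

Let $L\to\infty$ and then $K\to\infty$. ∎

## IV. No Bundle Is Sold Below Its Value

*Proof of Theorem 1.* Put $V=R([N])=ET^2$. If $V=0$, take every $P_i=\infty$. Otherwise define $P_i$ by (2).

By independence, $E[D_i\mid Z_j,\ j\ne i]=E[D_i\mid Z_1,\dots,Z_{i-1}]=0$. Hence *$D_i$ is orthogonal to every square-integrable function of the noise that does not involve $Z_i$.* In particular, $D_i$ is orthogonal to $D_j$ for $j<i$, and to $T_{\mathbf s}$ for $i\notin\mathbf s$.

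Since $ET=0$, we have $T=\sum_i D_i$. Therefore $\sum_iED_i^2=V$, which says that $P_{[N]}=1/V$.

Now let $\mathbf s$ be nonempty. The difference $t_{\mathbf s}(z_{\mathbf s})-t_{[N]}(z)$ of two equivariant estimators is invariant, so $E[T(T_{\mathbf s}-T)]=0$ by Lemma 1(a). By Cauchy–Schwarz and Lemma 1(b),

$$V=E[TT_{\mathbf s}]=E\Big[\Big(\sum_{i\in\mathbf s}D_i\Big)T_{\mathbf s}\Big]\le\Big(\sum_{i\in\mathbf s}ED_i^2\Big)^{1/2}R(\mathbf s)^{1/2}=V\sqrt{P_{\mathbf s}R(\mathbf s)}.\tag{4}$$

Thus $P_{\mathbf s}\ge1/R(\mathbf s)$. ∎

## V. From Prices to Risk Inequalities

*Proof of Theorem 2.* If $R([N])=0$, there is nothing to prove. Otherwise, the prices of Theorem 1 give

$$\sum_{\mathbf s\in\mathcal C}\frac{\beta(\mathbf s)}{R(\mathbf s)}\le\sum_{\mathbf s\in\mathcal C}\beta(\mathbf s)P_{\mathbf s}=\sum_{i=1}^NP_i\sum_{\mathbf s\ni i}\beta(\mathbf s)=\frac1{R([N])}.\qquad\blacksquare$$

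*Remark.* The argument also tells us exactly how much a bundle is overcharged. Suppose $V>0$ and $\mathbf s$ is nonempty, and put $S_{\mathbf s}=V^{-1}\sum_{i\in\mathbf s}D_i$. Then $ES_{\mathbf s}^2=P_{\mathbf s}$, and (4) gives $E[S_{\mathbf s}T_{\mathbf s}]=1$ and $R(\mathbf s)>0$. Expanding the square yields

$$P_{\mathbf s}-\frac1{R(\mathbf s)}=E\Big[\Big(S_{\mathbf s}-\frac{T_{\mathbf s}}{R(\mathbf s)}\Big)^2\Big].$$

The gap in Theorem 2 is the $\beta$-weighted sum of these quantities.

## VI. Discussion

Inequality (4) has the same form as the Cramér–Rao bound. The variable $T/V$ plays the role of the score, and $P_{\mathbf s}$ plays the role of the Fisher information in the bundle. For example, if source $i$ is a single $N(\theta,\sigma_i^2)$ observation, then $T/V=\sum_iZ_i/\sigma_i^2$ is the actual score, and (2) gives $P_i=1/\sigma_i^2$.

The prices (2) may depend on the order in which the sources are revealed. Since the conditions (1) are linear in the prices, the average over all $N!$ orders also satisfies them. This average is $V^{-2}$ times the Shapley value of the game $\mathbf s\mapsto\operatorname{var}(E[T\mid Z_{\mathbf s}])$, a way of allocating variance proposed by Owen [5] for sensitivity analysis.

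The closest earlier work is [1], from which the model, the existence statement, Theorem 2 and the use of Pitman estimators all come. The companion paper [6, Theorem 3] proves Theorem 2 for the collection of all subsets of a given size, again through the variance drop lemma. Courtade [7] gave a short proof of that lemma, with uniform weights, by linearizing Shearer's entropy inequality and applying Cauchy–Schwarz. Substituting such a proof into [1] still leaves the averaging of estimators, the optimization of weights and the duality step. The argument of Section IV needs none of these.

The individual tools we use are standard. Martingale increments give a well-known proof of the Efron–Stein–Steele inequality; see [8, Section III]. Charging each index its increment along a fixed order is the idea behind Shapley's core allocations for convex games [9]. It also underlies the Llewellyn–Radhakrishnan proof of Shearer's lemma; see [10, Section 2.8]. Our contribution is to apply this idea to the full-data Pitman error and to combine it with the identity $E[TT_{\mathbf s}]=R([N])$. We have not found formula (2) in the literature.

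Finally, [1, Theorem 3] makes a separate asymptotic assertion, that the gap in Theorem 2 is $o(n)$ when every source has length $n$. We do not treat it, and it requires a hypothesis beyond finite second moments. For $m$ independent observations uniform on $[\theta-\frac12,\theta+\frac12]$, the Pitman estimator is the midrange, whose variance is $1/\{2(m+1)(m+2)\}$. For two such sources of length $n$ and the partition into singletons, the gap is therefore $4(n^2-1)$. Theorems 1 and 2 need no additional hypothesis.
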